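\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Einstein from Noise: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
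\maketitle

\begin{abstract}
``Einstein from noise'' (EfN) is the observation that pure noise, once aligned to a template and averaged, looks like the template. Balanov, Huleihel and Bendory explained it by two theorems. In fixed dimension, the Fourier phases of the average tend to those of the template, with mean squared error of order $1/M$ for $M$ observations. In high dimension, the Fourier magnitudes also become proportional to those of the template, and the constant in the phase error becomes explicit.

This paper gives short proofs of both theorems. The first follows from one inequality: a shift chosen for one template cannot beat the best shift for another. The second follows by applying the divergence theorem to the cone of aligned signals and comparing its facets through Slepian's inequality. Neither the central limit theorem nor the extreme-value theory of dependent sequences is used. The proofs need fewer hypotheses, and the high-dimensional limits are uniform in the frequency.
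\end{abstract}

\tableofcontents

\section{Introduction}

An estimator built on a wrong model can return the model instead of the data. The \emph{Einstein from Noise} (EfN) experiment is the standard illustration. One takes observations that consist only of noise, shifts each of them to match a template as well as possible, and averages. The average does not tend to zero. It tends to a signal that resembles the template.

Balanov, Huleihel and Bendory~\cite{BHB} made this precise in their main result, Theorem~4.1, and in its high-dimensional counterpart, Theorem~4.3. (We use the numbering of the revised version of~\cite{BHB}.) Their proofs occupy four appendices. The purpose of this paper is to replace them by an argument of about three pages.

\paragraph{Main results.}
Theorem~\ref{thm:1} is the fixed-dimensional result. Its proof rests on the following fact: among all signals with the same Fourier magnitudes as the template, the template has the largest inner product with the mean of the aligned noise. This forces the phases of the mean to be those of the template. The law of large numbers and a second-order bound for the argument of a complex number do the rest.

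Theorem~\ref{thm:2} is the high-dimensional result. An aligned observation is a Gaussian vector conditioned on a convex polyhedral cone. Its mean is a sum over the facets of the cone, and for a weakly autocorrelated template all facets have nearly the same weight. This gives the magnitudes. Convexity of the cone then gives the phase error.

We keep all conclusions and constants of the two theorems, and drop several hypotheses. The printed statements in~\cite{BHB} contain two slips, one in the range of frequencies and one in the normalization of the autocorrelation. We use the readings adopted in the proofs of~\cite{BHB}, and show that the literal readings are false (Remarks~\ref{rem:freq} and~\ref{rem:norm}).

\paragraph{Organization.}
Section~\ref{sec:model} sets up the model, and Section~\ref{sec:background} reviews earlier work. The two theorems are stated in Section~\ref{sec:main}. Section~\ref{sec:other} treats colored noise, and Section~\ref{sec:outlook} lists what is left open. The proofs are in the appendices.

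\section{Problem Formulation and Notation}\label{sec:model}

\paragraph{Notations.}
Let $d\ge2$, $j=\sqrt{-1}$ and $\omega=e^{2\pi j/d}$. Indices are read modulo $d$, and $[\T_rz]_\ell=z_{\ell-r}$ is the cyclic shift on $\R^d$. The Euclidean inner product and norm are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$. The principal argument $\Arg$ takes values in $(-\pi,\pi]$, with $\Arg0=0$.

\paragraph{Problem formulation.}
The template is a vector $x\in\R^d$ with $\|x\|=1$. The observations $n_0,\dots,n_{M-1}$ are independent copies of $n\sim\mathcal N(0,\sigma^2I)$, where $\sigma>0$. The best shift and the aligned observation are
\begin{equation}
\s R\triangleq\argmax_{0\le r<d}\ip{n}{\T_rx},\qquad v\triangleq\T_{-\s R}\,n,
\end{equation}
with ties resolved in favor of the smallest index. If $v_i$ is obtained from $n_i$ in this way, the \emph{EfN estimator} and its mean are
\begin{equation}
\hat x\triangleq\frac1M\sum_{i=0}^{M-1}v_i,\qquad m\triangleq\E v .
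\end{equation}

\paragraph{Fourier space notation.}
The discrete Fourier transform (DFT) of $y\in\R^d$ is $\s Y[k]=d^{-1/2}\sum_\ell y_\ell\,\omega^{-k\ell}$, and $\phi_{\s Y}[k]$ is the phase of $\s Y[k]$. We write $\s X,\hat{\s X},\s N,\s V$ for the DFTs of $x,\hat x,n,v$, so that $\s V[k]=\omega^{k\s R}\s N[k]$. Phases are points of the circle, and the phase error is
\[
\phi_{\hat{\s X}}[k]-\phi_{\s X}[k]\triangleq\Arg\big(\hat{\s X}[k]/\s X[k]\big).
\]

\paragraph{Assumptions.}
Call a frequency $k$ \emph{active} if $1\le k\le d-1$ and $\s X[k]\ne0$. In~\cite{BHB}, $d$ is even and every nonzero frequency is active. We assume neither, and state the results for whichever frequencies are active.

\section{Cryo-EM and Previous Work}\label{sec:background}

Interest in EfN comes from cryo-electron microscopy (cryo-EM), where very noisy images are routinely aligned to a reference. Henderson~\cite{Henderson} describes how this can produce a plausible molecular structure from noise. An account of the resulting debate is given in~\cite[Section~3]{BHB}.

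\paragraph{Previous work.}
The theorems proved here are due to~\cite{BHB}, which credits Zhu's thesis with the earlier observation that $\E\hat{\s X}[k]/\s X[k]$ is real. We know of no proof of the complete statements other than that of~\cite{BHB}.

The work closest to our method is that of Shahverdi, Str\"om and And\'en~\cite{SSA}. They study alignment on the torus of signals with a prescribed power spectrum, and prove that the expected loss is invariant under joint phase rotations of template and signal (their Lemma~3.1). Their first-order condition (Proposition~3.4) says that, at a critical template, each nonzero Fourier mode of the aligned mean is in phase or in antiphase with the template. We use the same torus and the same invariance. In place of the derivative we use a global inequality, which needs no smoothness and excludes both antiphase and vanishing modes. The alignment cones and the example of a unit impulse also appear in~\cite[Remark~2.5 and Example~2.11]{SSA}.

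For Gaussian mixtures, Balanov, Bendory and Huleihel~\cite{GMM} show that hard assignment of pure noise yields a linear combination of the templates. Lemma~\ref{lem:cone} identifies the coefficients in the cyclic case. Analogues of phase preservation are known for expectation-maximization~\cite{EM} and for the Procrustes problem~\cite{YinLing}.

\paragraph{Borrowed tools.}
Writing the Gaussian first moment of a cell as a sum over its interfaces is standard in the study of Gaussian partitions; see, for example,~\cite{MN}. The relation between angles of regular simplices and equicorrelated Gaussian vectors is classical~\cite{Ruben,KZ}. The covariance bound in Lemma~\ref{lem:var} is a case of the Brascamp--Lieb inequality~\cite{BL}, and we include its well-known derivation from Pr\'ekopa's theorem. Reversing the sign of a single Fourier mode is also the starting point of the positivity proof in~\cite{BHB}.

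\section{Main Results}\label{sec:main}

We first fix $d$ and let $M\to\infty$. We then let $d\to\infty$ after $M\to\infty$, which is the order of limits in~\cite{BHB}.

\subsection{Finite-dimensional signal}

\begin{thm}[Fixed dimension; {\cite[Theorem~4.1]{BHB}}]\label{thm:1}
Fix $d\ge2$ and an active frequency $k$, and let $M\to\infty$.
\begin{enumerate}
\item Almost surely $\phi_{\hat{\s X}}[k]\to\phi_{\s X}[k]$, and there is a constant $C_k<\infty$ such that
\begin{equation}\label{eq:rate}
M\,\E\big|\phi_{\hat{\s X}}[k]-\phi_{\s X}[k]\big|^2\longrightarrow C_k .
\end{equation}
\item Almost surely
\begin{equation}\label{eq:mag}
|\hat{\s X}[k]|\longrightarrow\mu_k\triangleq\E\Big[|\s N[k]|\cos\Big(\frac{2\pi k}{d}\s R+\phi_{\s N}[k]-\phi_{\s X}[k]\Big)\Big],
\end{equation}
and $\mu_k>0$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:1}. The main difficulty is to show that $\E\s V[k]/\s X[k]$ is real and strictly positive. In~\cite{BHB}, reality comes from a reflection symmetry. Positivity comes from conditioning on one Fourier coefficient, finding the support of the conditional process, and comparing two distributions of the maximizer index by index. Here both follow from the single inequality~\eqref{eq:key}.

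\subsection{High-dimensional regime}

Consider a sequence of unit-norm templates $x=x^{(d)}\in\R^d$, and put
\[
\rho_r\triangleq\ip{x}{\T_rx},\qquad\varepsilon\triangleq\max_{1\le r\le d-1}|\rho_r| .
\]

\begin{assum}[Autocorrelation decay]\label{as:1}
As $d\to\infty$, we have $\varepsilon\log d\to0$.
\end{assum}

This is the first of the three conditions in~\cite[Assumption~4.2]{BHB}. The second, $\max_{k\ne0}|\s X[k]|\sqrt{\log d}\to0$, follows from it by~\eqref{eq:flat}. The third, $\s X[0]=0$, is not needed.

\begin{thm}[High dimension; {\cite[Theorem~4.3]{BHB}}]\label{thm:2}
Suppose that Assumption~\ref{as:1} holds.
\begin{enumerate}
\item For active frequencies $k\ne d/2$,
\begin{equation}\label{eq:hdrate}
\lim_{d\to\infty}\lim_{M\to\infty}4M\,|\s X[k]|^2\log d\cdot\E\big|\phi_{\hat{\s X}}[k]-\phi_{\s X}[k]\big|^2=1 .
\end{equation}
\item For all active frequencies $k$, almost surely,
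\begin{equation}\label{eq:hdmag}
\lim_{d\to\infty}\lim_{M\to\infty}\frac{|\hat{\s X}[k]|}{\sigma\sqrt{2\log d}\;|\s X[k]|}=1 .
\end{equation}
\end{enumerate}
Both limits in $d$ are uniform in $k$.
\end{thm}

The proof is in Appendix~\ref{app:2}. The route in~\cite{BHB} differentiates a Gumbel limit for dependent Gaussian sequences with respect to a trend. We work instead with an exact formula for $\mu_k/|\s X[k]|$. The error is therefore relative from the start, which matters because $\mu_k$ itself tends to zero.

\begin{remark}[The two real frequencies]\label{rem:freq}
The statements in~\cite{BHB} are printed for $0\le k\le d-1$, although Remark~A.2 there sets $k=0$ and $k=d/2$ aside. We omit only the cases that are false. Shifts do not change the zero frequency, so $\hat{\s X}[0]\sim\mathcal N(0,\sigma^2/M)$. This coefficient tends to zero and has a uniformly random sign for every $M$, so $k=0$ must be excluded. At $k=d/2$ all coefficients are real, so~\eqref{eq:Ck} gives $C_{d/2}=0$ and~\eqref{eq:hdrate} cannot hold. All other assertions are proved for $k=d/2$ too.
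\end{remark}

\begin{remark}[Normalization]\label{rem:norm}
The displayed definition of the autocorrelation in~\cite{BHB} is $\rho_r/\sqrt d$, whereas the proof there (Lemma~D.2) applies the decay condition to $\rho_r$, as we do. With the extra factor $1/\sqrt d$, the decay condition would hold for every unit-norm template and the theorem would be false. Appendix~\ref{app:ex} gives a counterexample.
\end{remark}

\section{Extension to other noise statistics}\label{sec:other}

The fixed-dimensional result for colored noise requires no additional argument.

\begin{proposition}[Circulant Gaussian noise; cf.\ {\cite[Proposition~5.4]{BHB}}]\label{prop:circ}
Theorem~\ref{thm:1} holds for $n\sim\mathcal N(0,\Sigma)$ whenever $\Sigma$ is symmetric, circulant and positive definite.
\end{proposition}

Appendix~\ref{app:1} is written in this generality.

\section{Discussion and outlook}\label{sec:outlook}

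The two theorems have different sources. The phases are preserved because the law of the correlation scores does not depend on the phases of the template. The magnitudes are preserved, up to scale, when the facets of the alignment cone have nearly equal Gaussian area.

\paragraph{Future work.}
Assumption~\ref{as:1} requires small autocorrelation at every nonzero lag. The facet formula~\eqref{eq:facet} does not, and it could be used to study templates that are strongly correlated at a few lags. We have not treated the extensions to non-Gaussian noise in~\cite[Sections~5.1--5.2]{BHB}.

\appendix
\section*{Appendix}

\paragraph{Appendix organization.}
Appendix~\ref{app:pre} fixes notation and states the classical results that we use. Appendices~\ref{app:1} and~\ref{app:2} prove the two theorems. Appendix~\ref{app:ex} supports Remark~\ref{rem:norm} and is not needed for either proof.

\section{Preliminaries}\label{app:pre}

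Multiplying the noise by a positive constant leaves $\s R$ unchanged and multiplies $\hat x$ by that constant. We therefore take $\sigma=1$. For $y,z\in\R^d$, Parseval's identity and the definition of $v$ give
\begin{equation}\label{eq:parseval}
\ip{y}{\T_rz}=\sum_{\ell=0}^{d-1}\s Y[\ell]\,\overline{\s Z[\ell]}\,\omega^{\ell r},
\qquad
\ip{m}{z}=\E\ip{n}{\T_{\s R}z}.
\end{equation}
For an active frequency $k$, define
\[
c_k\triangleq\frac{\E\s V[k]}{\s X[k]},\qquad W\triangleq\s V[k]\,e^{-j\phi_{\s X}[k]} .
\]
Then $|W|=|\s N[k]|$, $\E W=c_k|\s X[k]|$, and $\E\re W=\mu_k$.

The following three facts are used only in Appendix~\ref{app:2}.
\begin{itemize}
\item \emph{Slepian's inequality}~\cite{Slepian}. Let $\xi,\xi'$ be centered Gaussian vectors of the same length, whose coordinates have positive variances. If each pairwise correlation of $\xi$ is at most the corresponding correlation of $\xi'$, then $\Prob(\min_s\xi_s\ge0)\le\Prob(\min_s\xi'_s\ge0)$.
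\item \emph{Pr\'ekopa's theorem}~\cite{Prekopa}. If $F(a,y)$ is jointly log-concave, then $a\mapsto\int F(a,y)\,dy$ is log-concave.
\item \emph{Independent maxima}~\cite[Section~2.5]{BLM}. The expected maximum $\kappa_d$ of $d$ independent standard normal variables satisfies $\kappa_d/\sqrt{2\log d}\to1$.
\end{itemize}

\section{Proof of Theorem~\ref{thm:1}}\label{app:1}

In this appendix $n\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is symmetric and circulant, with eigenvalue $\lambda_\ell>0$ at frequency $\ell$. White noise is the case $\lambda_\ell=1$.

\subsection{The mean has the phases of the template}

\begin{lem}\label{lem:pos}
For every active frequency $k$, the number $c_k$ is real and strictly positive.
\end{lem}

\begin{proof}
Let $\zeta$ be a complex number of modulus one, with $\zeta=\pm1$ if $k=d/2$. Let $x'\in\R^d$ be obtained from $x$ by replacing $\s X[k]$ and $\s X[-k]$ with $\zeta\s X[k]$ and $\bar\zeta\s X[-k]$. The centered Gaussian vectors $(\ip{n}{\T_rx})_r$ and $(\ip{n}{\T_rx'})_r$ have the same law, since both have covariance $\sum_\ell\lambda_\ell|\s X[\ell]|^2\omega^{\ell(r-s)}$. Hence
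\[
\ip{m}{x}=\E\max_r\ip{n}{\T_rx}=\E\max_r\ip{n}{\T_rx'}.
\]
Put $\nu=1$ if $k=d/2$, and $\nu=2$ otherwise. By~\eqref{eq:parseval},
\begin{equation}\label{eq:key}
\nu\,|\s X[k]|^2\re\big(c_k-\bar\zeta c_k\big)
=\ip{m}{x-x'}
=\E\Big[\max_r\ip{n}{\T_rx'}-\ip{n}{\T_{\s R}x'}\Big]\ge0 .
\end{equation}

Choose $\zeta$ with $\bar\zeta c_k=|c_k|$. This is allowed for $k=d/2$ as well, since $c_k$ is then real. We obtain $\re c_k\ge|c_k|$, so $c_k$ is real and nonnegative.

Now choose $\zeta=-1$. It suffices to show that~\eqref{eq:key} is strict. Let $U$ be the set of $y\in\R^d$ for which no shift $r$ maximizes both $\ip{y}{\T_rx}$ and $\ip{y}{\T_rx'}$. The bracket in~\eqref{eq:key} is positive when $n\in U$. The set $U$ is open, because its complement is a union of $d$ closed sets. It contains $u=(x-x')/2\neq0$, because
\[
\ip{u}{\T_rx}=\|u\|^2\cos(2\pi kr/d)=-\ip{u}{\T_rx'},
\]
and a nonconstant function of $r$ has no maximizer in common with its negative. Since $n$ has a positive density, $\Prob(n\in U)>0$.
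\end{proof}

\subsection{Proof of Theorem~\ref{thm:1} and Proposition~\ref{prop:circ}}

By Lemma~\ref{lem:pos}, $\E W=\mu_k=c_k|\s X[k]|>0$. The variable
\[
z_M\triangleq\hat{\s X}[k]\,e^{-j\phi_{\s X}[k]}/\mu_k
\]
is an average of $M$ independent copies of $W/\mu_k$. By the strong law of large numbers, $z_M\to1$ almost surely. Since $|\hat{\s X}[k]|=\mu_k|z_M|$ and the phase error is $\Arg z_M$, both almost sure limits follow.

For the rate, we use the bound
\[
|\Arg z-\im z|\le15\,|z-1|^2\qquad(z\in\mathbb C).
\]
If $|z-1|\le\frac12$, it follows from $|\log z-(z-1)|\le|z-1|^2$ by taking imaginary parts. Otherwise, the left side is at most $\pi+|z-1|\le(4\pi+2)|z-1|^2$.

The variable $z_M-1$ is an average of $M$ centered i.i.d.\ variables with finite fourth moment, so $\E|z_M-1|^4=O(M^{-2})$. Hence $\sqrt M(\Arg z_M-\im z_M)\to0$ in $L^2$. Also, $M\,\E(\im z_M)^2=\Var(\im W)/\mu_k^2$ for every $M$. The triangle inequality in $L^2$ now gives~\eqref{eq:rate}, with
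\begin{equation}\label{eq:Ck}
C_k=\frac{\Var(\im W)}{\mu_k^2}<\infty .
\end{equation}
This completes the proof.\qed

\section{Proof of Theorem~\ref{thm:2}}\label{app:2}

From now on $n\sim\mathcal N(0,I)$, with density $\varphi$. We assume that the $d$ shifts of $x$ are distinct, as they are whenever $\varepsilon<1$. All constants implicit in $O(\cdot)$ are absolute.

\subsection{The alignment cone}

For $1\le r\le d-1$, let $h_r\triangleq x-\T_rx$, and let $\Pi_r$ be the orthogonal projection onto the hyperplane $h_r^\perp$. Define
\[
K\triangleq\{y\in\R^d:\ip{y}{h_r}\ge0\text{ for all }1\le r\le d-1\},\qquad p_r\triangleq\Prob(\Pi_rn\in K).
\]

\begin{lem}[Facet formula]\label{lem:cone}
The vector $v$ has density $d\cdot\varphi\,\mathbf 1_K$, and
\begin{equation}\label{eq:facet}
m=\sum_{r=1}^{d-1}w_r\,(x-\T_rx),\qquad w_r\triangleq\frac{d\,p_r}{\sqrt{2\pi}\,\|h_r\|}.
\end{equation}
\end{lem}

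\begin{proof}
The shifts of $x$ are distinct, so ties have probability zero. Apart from ties, $\s R=r$ exactly when $\T_{-r}n\in K$. Thus, for every Borel set $B$,
\[
\Prob(v\in B)=\sum_{r=0}^{d-1}\Prob(\T_{-r}n\in B\cap K)=d\cdot\Prob(n\in B\cap K).
\]

The hyperplanes $h_r^\perp$ are distinct, since three distinct points of a sphere are never collinear. So the boundary of $K$ is the union of the sets $K\cap h_r^\perp$, which overlap in area zero and have inward unit normals $h_r/\|h_r\|$. Since $y\varphi(y)=-\nabla\varphi(y)$, the divergence theorem gives
\[
\int_Ky\,\varphi(y)\,dy=\sum_{r=1}^{d-1}\frac{h_r}{\|h_r\|}\int_{K\cap h_r^\perp}\varphi .
\]
(Intersect $K$ with a large ball; the spherical boundary term vanishes in the limit.) On $h_r^\perp$, the function $\sqrt{2\pi}\,\varphi$ is the density of $\Pi_rn$. The last integral is therefore $p_r/\sqrt{2\pi}$.
\end{proof}

\subsection{The Fourier magnitudes}

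\begin{proposition}\label{prop:gain}
If $d$ exceeds an absolute constant and $\varepsilon\log d\le1$, then for every active $k$,
\[
c_k=\kappa_d\,\big(1+O(\delta)\big),\qquad\delta\triangleq\varepsilon\log d+1/d .
\]
\end{proposition}

\begin{proof}
We show that all the weights $w_r$ are close to $\kappa_d/d$.

\emph{Step 1: comparison with equal correlations.}
Fix $r\neq 0$. Then $p_r$ is the probability that the $d-2$ centered Gaussian variables $\xi_s=\ip{\Pi_rn}{h_s}$, $s\ne0,r$, are all nonnegative. For $s,t\ne0$,
\[
\ip{h_s}{h_t}=1-\rho_s-\rho_t+\rho_{s-t}=1+\mathbf 1_{s=t}+O(\varepsilon).
\]
Hence, for $s,t\ne0,r$,
\[
\E\,\xi_s\xi_t=\ip{h_s}{h_t}-\frac{\ip{h_s}{h_r}\ip{h_t}{h_r}}{\|h_r\|^2}=\frac12+\mathbf 1_{s=t}+O(\varepsilon),
\]
and all pairwise correlations of the $\xi_s$ equal $\frac13+O(\varepsilon)$.

Let $G_0,\dots,G_{d-2}$ be independent standard normal variables, with distribution function $\Phi$. For $b>0$, the $d-2$ variables $G_0/\sqrt b-G_s$, $s\geq1$, have pairwise correlation $1/(1+b)$. They are all nonnegative with probability
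\[
q(b)\triangleq\int_\R\Phi(t)^{d-2}f_b(t)\,dt,\qquad f_b(t)\triangleq\sqrt{b/(2\pi)}\;e^{-bt^2/2}.
\]
By Slepian's inequality, there is an absolute constant $A$ such that
\begin{equation}\label{eq:sandwich}
q(2+A\varepsilon)\le p_r\le q(2-A\varepsilon).
\end{equation}
Here $d$ is large enough that $A\varepsilon\le1$.

\emph{Step 2: the value of $q(2)$.}
Consider the impulse template $(1,0,\dots,0)$. It has $\varepsilon=0$, so $p_r=q(2)$ and $\|h_r\|=\sqrt2$ for all $r\ne0$. For this template $\ip{m}{x}=\kappa_d$ and $\ip{h_r}{x}=1$. Taking the inner product of~\eqref{eq:facet} with $x$ gives
\begin{equation}\label{eq:q2}
q(2)=\frac{2\sqrt\pi\,\kappa_d}{d(d-1)} .
\end{equation}
In particular $q(2)\ge d^{-2}$, as $\kappa_d\ge\kappa_2=1/\sqrt\pi$.

\emph{Step 3: stability.}
Return to a general template, and let $b=2\pm A\varepsilon$. On the interval $t^2\le6\log d$,
\[
f_b(t)/f_2(t)=\sqrt{b/2}\;e^{-(b-2)t^2/2}=1+O(\varepsilon\log d).
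\]
Outside this interval, $f_b$ and $f_2$ each have mass at most $2d^{-3}$, since $b\ge1$. Therefore
\[
q(b)=\big(1+O(\varepsilon\log d)\big)q(2)+O(d^{-3})=\big(1+O(\delta)\big)q(2).
\]
Together with~\eqref{eq:sandwich}, \eqref{eq:q2} and $\|h_r\|=\sqrt2+O(\varepsilon)$, this gives $w_r=(1+O(\delta))\,\kappa_d/d$ for every $r\neq0$. Finally, take the DFT of~\eqref{eq:facet} and divide by $\s X[k]$:
\[
c_k=\sum_{r=1}^{d-1}w_r\,(1-\omega^{-kr})=\kappa_d\,\big(1+O(\delta)\big),
\]
because $\sum_{r=1}^{d-1}(1-\omega^{-kr})=d$ and $|1-\omega^{-kr}|\le2$.
\end{proof}

\subsection{The constant in the phase error}

\begin{lem}\label{lem:var}
For every active $k\ne d/2$, we have $1-2\mu_k^2\le2\mu_k^2\,C_k\le1$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:cone}, for $a\in\R^d$,
\[
e^{-\|a\|^2/2}\;\E e^{\ip{a}{v}}=d\cdot\int\mathbf 1_K(y)\,\varphi(y-a)\,dy .
\]
Since $K$ is convex, the right side is log-concave in $a$ by Pr\'ekopa's theorem. The logarithm of the left side has Hessian $\Cov(v)-I$ at $a=0$. Thus $\Var\ip{a}{v}\le\|a\|^2$ for every $a$.

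Put $\theta_\ell=2\pi k\ell/d+\phi_{\s X}[k]$. Then $\re W$ and $\im W$ are the inner products of $v$ with the vectors $(d^{-1/2}\cos\theta_\ell)_\ell$ and $(-d^{-1/2}\sin\theta_\ell)_\ell$. Both vectors have squared norm $\frac12$, because $2k\not\equiv0\pmod d$. So $\Var(\re W)$ and $\Var(\im W)$ are each at most $\frac12$. Their sum is $\E|\s N[k]|^2-\mu_k^2=1-\mu_k^2$. It follows that $\frac12-\mu_k^2\le\Var(\im W)\le\frac12$, which is the claim by~\eqref{eq:Ck}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:2}}

By Theorem~\ref{thm:1}, the inner limit in~\eqref{eq:hdmag} is almost surely $c_k/\sqrt{2\log d}$. By Proposition~\ref{prop:gain} and Assumption~\ref{as:1}, this tends to $1$ uniformly in $k$.

Next, \eqref{eq:parseval} gives $\rho_r=\sum_\ell|\s X[\ell]|^2\omega^{\ell r}$. Inverting this relation,
\begin{equation}\label{eq:flat}
|\s X[k]|^2=\frac1d\sum_{r=0}^{d-1}\rho_r\,\omega^{-kr}\le\frac1d+\varepsilon=o\Big(\frac1{\log d}\Big).
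\end{equation}
Hence $\mu_k^2=c_k^2|\s X[k]|^2\to0$ uniformly in $k$. Lemma~\ref{lem:var} then shows that $2\mu_k^2C_k\to1$, uniformly over active $k\ne d/2$. The inner limit in~\eqref{eq:hdrate} is
\[
4\,|\s X[k]|^2\,C_k\log d=2\mu_k^2C_k\cdot\frac{2\log d}{c_k^2},
\]
and both factors tend to $1$ uniformly.\qed

\section{The normalization in Assumption~\ref{as:1}}\label{app:ex}

Let $d$ be large and even. Set $\s X[0]=0$, $\s X[\pm1]=d^{-2}$, and $\s X[k]=d^{-5}$ at the other odd frequencies. Give the nonzero even frequencies the common positive value that makes $\|x\|=1$; this value is $O(d^{-1/2})$. Every nonzero frequency is active. All three conditions of~\cite[Assumption~4.2]{BHB} hold if the autocorrelation is read as $\rho_r/\sqrt d$.

Let $z=h_{d/2}/2$, which is the part of $x$ carried by the odd frequencies. Since $v\in K$,
\[
\ip{v}{z}=|\ip{n}{\T_{\s R}z}|\ge\min_r|\ip{n}{\T_rz}| .
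\]
Each $\ip{n}{\T_rz}$ is $\mathcal N(0,\|z\|^2)$. By a union bound, the minimum exceeds $\|z\|/(2d)$ with probability at least $1-1/\sqrt{2\pi}>\frac12$. Using $\|z\|\ge d^{-2}$ and $\mu_k\le\E|\s N[k]|\le1$, we get
\[
\frac1{4d^3}\le\ip{m}{z}=\sum_{k\text{ odd}}\mu_k|\s X[k]|\le\frac{2c_1+1}{d^4}.
\]
Thus $c_1\ge d/8-1/2$, and~\eqref{eq:hdmag} fails at $k=1$. By the upper bound in Lemma~\ref{lem:var}, so does~\eqref{eq:hdrate}.

\end{document}
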